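# Following Closed Paths with Underactuated Marine Vessels in Unknown Ocean Currents: When Is an Observer Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many controller states an underactuated vessel needs in order to follow a closed path exactly in a constant unknown current. The model is known, the relative surge speed is regulated to a constant, and the velocity over ground is not measured. The path is a smooth simple closed curve whose inflection points are simple. Under explicit bounds on the current, the curvature and the yaw–sway coupling, the least order of a smooth time-invariant controller that gives exponential stability for every admissible current is zero or one. It is zero exactly when yaw is coupled to sway and, at each inflection point, the steady sway velocity has a nonvanishing derivative with respect to the along-path current. The least order suffices for any compact set of initial states in the tube around the path, with heading not opposite to the path. A vessel with nonzero coupling therefore needs no observer on strictly convex paths, nor on large enough copies of any admissible path. One state is nevertheless necessary on an open set of paths of arbitrarily small curvature. The constructions use high gains and rapid oscillations.

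## 1 Introduction

A current pushes a vessel off its path, and the usual remedy is to give the controller some memory. On a straight line one integrator is enough, as shown by Børhaug, Pavlov and Pettersen [6]. On a curved path the required crab angle keeps changing. Recent integral and adaptive line-of-sight laws for curved paths give input-to-state stability [7], or treat this angle as constant [8].

Exact convergence on curved paths has been obtained by estimating the current, starting with Encarnação, Pascoal and Arcak [4]. Maghenem, Belleter, Paliotta and Pettersen [1] combine the local parametrisation of Samson [3] with the four-state observer of Aguiar and Pascoal [5], and analyse the coupled sway dynamics in a tube around the path. A global version is given in [2], and a design for a point ahead of the vessel, with integral action, in [9]. A standard reduced-order observer would need two states, one for each component of the current. The static laws for closed paths in [10, 11] do not compensate an unknown current.

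This paper asks how far the controller of [1] can be reduced. For closed paths and constant surge speed, under the assumptions of Sections 2 and 3, we show that the least number of states is zero or one, and we give the exact criterion. The reason is that a vessel on the path stores the current in its own motion. Its heading records the normal component and its turning records the tangential one. At an inflection point the second record survives only in the sway velocity. The sway coupling, which limits the design in [1], turns out to be indispensable: without it no smooth memoryless law is exponentially stabilising for all admissible currents. We know of no earlier result on the least order for this problem.

Several tools are borrowed. Studying the manifold of steady motions is the method of output regulation [12, 13]. Stabilisation by an oscillating output gain at odd relative degree is due to Moreau and Aeyels [14]. Lie bracket averaging goes back to Kurzweil and Jarník [15], see also [16]. We use it with a phase that depends on position instead of time. The convex interpolation of stabilising gains comes from [17], and the problem of uniting local and global laws is treated in [18]. The versions we need are proved below.

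Section 2 gives the model and Section 3 defines the problem. Section 4 constructs the components of the controller. Section 5 assembles them and proves the main theorem. Section 6 treats three classes of paths, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Vessel Model

We use the model of [1], with position $p\in\mathbb R^2$, heading $\psi$, relative surge and sway velocities $u_r$ and $v$, and yaw rate $r$:

$$
\begin{aligned}
\dot p&=W+V,\qquad W\triangleq u_r(\cos\psi,\sin\psi)+v(-\sin\psi,\cos\psi),\qquad \dot\psi=r,\\
\dot u_r&=F_{u_r}(v,r)-\tfrac{d_{11}}{m_{11}}u_r+\tau_u,\\
\dot v&=X(u_r)r+Y(u_r)v,\\
\dot r&=F_r(u_r,v,r)+\tau_r .
\end{aligned}\tag{1}
$$

The functions $F_{u_r},F_r,X,Y$ are known polynomials. The state is measured, but $V$ and $\dot p$ are not.

**Assumption 1.** The current $V$ is constant and lies in $\mathcal V\triangleq\{|V|\le V_{\max}\}$, where $V_{\max}>0$.

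As in [1], a feedback-linearising surge controller gives $\dot u_r=-k_u(u_r-u)$. Here the desired speed $u>0$ is constant. We write $X=X(u)$, $Y=Y(u)$ and $\nu=V_{\max}/u$. We take $u_r\equiv u$ until the last step of the proof of Theorem 1.

**Assumption 2.** $Y<0$ and $X^2+V_{\max}^2<u^2$.

*Remark 1.* The second inequality replaces both the bound $2V_{\max}<u$ and the nonsingularity condition $C_r\neq0$ of [1].

## 3 Problem definition

Let $P(\theta)$ be a $C^\infty$ simple closed curve of length $L$, parametrised by arc length. Its tangent, normal, tangent angle and curvature are $T,N,\gamma,\kappa$. A prime denotes $d/d\theta$, so $T'=\kappa N$. The zeros of $\kappa$ are called inflection points.

**Assumption 3.** The maximal curvature $\kappa_{\max}=\max|\kappa|$ satisfies
$$|X|\,\kappa_{\max}<|Y|\,\frac{\sqrt{1-\nu^2}}{(1+\nu^2)^2}.$$

**Assumption 4.** $\kappa'\ne0$ at every inflection point.

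*Remark 2.* Assumption 3 is stronger than the bound $|X|\kappa_{\max}<|Y|$ of [1]. The extra factor tends to $1$ as $\nu\to0$ and exceeds $0.55$ for $\nu\le1/2$. Assumption 4 holds for a $C^3$-open and dense set of paths.

### 3.1 Coordinates in the tube

Fix $y_{\rm tube}\le1/\kappa_{\max}$ such that $p=P(\theta)+yN(\theta)$ defines coordinates for $|y|<y_{\rm tube}$. Thus $\theta$ is a function of the position and is not a controller state. Put $\phi=\psi-\gamma(\theta)$ and $x=(\theta,y,\phi,v,r)$. Let $\mathcal T$ be the set of states with $|y|<y_{\rm tube}$ and $|\phi|<\pi$.

Subscripts $T$ and $N$ denote components in the path frame. The components of $W$ and of the acceleration $a=\dot W=\ddot p$ are known functions of the state:

$$
\begin{aligned}
W_T&=u\cos\phi-v\sin\phi,& a_T&=-rW_N-(Xr+Yv)\sin\phi,\\
W_N&=u\sin\phi+v\cos\phi,& a_N&=Ar+Yv\cos\phi,
\end{aligned}
$$

where $A\triangleq W_T+X\cos\phi$. With $S\triangleq W_T+V_T$ and $w\triangleq v-X\phi$ we have

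$$
\dot\theta=\frac{S}{1-\kappa y},\qquad \dot y=W_N+V_N,\qquad \ddot y=a_N-\kappa S\dot\theta,\qquad \dot w=X\kappa\dot\theta+Yv.\tag{2}
$$

### 3.2 Steady motions

Let $U=\sqrt{u^2+v^2}$ and $\Phi(v,s)=\arcsin(s/U)-\arctan(v/u)$. For $|s|<u$, the angle $\phi=\Phi(v,s)$ is the solution of $W_N=s$ with $W_T>0$. It satisfies $\partial_s\Phi=1/W_T$ and $\partial_v\Phi=-\cos\phi/W_T$.

Suppose the vessel moves forward along the path, that is, $y\equiv0$ and $\dot\theta>0$. Then $W_N=-V_N$ and $|W_T|>|V_T|$, so

$$
\phi=\Phi(v,-V_N),\qquad W_T=\sqrt{U^2-V_N^2},\qquad a_N=\kappa S^2.\tag{3}
$$

Assumption 2 gives $A>0$. Hence (3) determines $r$, and the sway obeys

$$
v'=\frac{YW_T}{AS}\,v+\frac{XS}{A}\,\kappa.\tag{4}
$$

**Lemma 1 (Steady motion).** *For each $V\in\mathcal V$, equation (4) has exactly one solution $v^*(\theta,V)$ that is bounded on $\mathbb R$. It is $L$-periodic, exponentially stable and smooth in $(\theta,V)$, and $|v^*|<\bar v\triangleq u\sqrt{1-\nu^2}/\nu$.*

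Let $x^*(\theta,V)$ be the corresponding state. Write $M_V$ for the closed curve $x^*(\cdot,V)$, and $M=\bigcup_{V\in\mathcal V}M_V$.

### 3.3 Controller order

A *controller of order $n$* is a pair of $C^1$ maps, independent of $V$ and of time,

$$
\tau_r=-F_r(u_r,v,r)+\alpha(x,\xi),\qquad \dot\xi=\Xi(x,\xi),\qquad \xi\in\mathbb R^n .
$$

It *rejects the current* if, for every $V\in\mathcal V$, the closed loop has an exponentially stable periodic orbit on which $y=0$ and $\dot\theta>0$. Let $n_*$ be the least order of such a controller. This requirement is only local, which makes the lower bounds stronger.

The answer depends on the sensitivity of the steady sway to the along-path current,

$$m(\theta,V)\triangleq T(\theta)\cdot\nabla_Vv^*(\theta,V).$$

**Condition 1.** $X\ne0$, and $m(\theta_j,V)\neq0$ for every inflection point $\theta_j$ and every $V\in\mathcal V$.

## 4 Filter, Controller, and Guidance

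### 4.1 Storing the current

If Condition 1 holds, we take $n=0$. Otherwise we take $n=1$ and use the filter

$$
\dot\xi=a_T+\kappa\,\big(a_N-\kappa\,q(\xi)\big).\tag{5}
$$

Here $q$ is smooth, $\inf q'>0$, and $q(s)=s^2$ for $s\ge(u-V_{\max})/2$. On a steady motion $\dot S=a_T$, $a_N=\kappa S^2$ and $S\ge u-V_{\max}$, so $\xi=S$ solves (5).

When $n=1$ we append $\xi$ to $x$, append $S$ to $x^*$, and extend $\mathcal T$, $M_V$ and $M$ accordingly. In both cases the remaining task is to choose a static law $\dot r=\alpha(x)$.

**Lemma 2 (Embedding).** *The map $(\theta,V)\mapsto x^*(\theta,V)$ is an embedding. There is a smooth function $\sigma(x)$ vanishing on $M$ such that $\partial_r\sigma\ge0$ on $M$, and $\partial_r\sigma$ does not vanish identically on any $M_V$.*

In particular, every smooth function of $(\theta,V)$ is the restriction to $M$ of a smooth function of $x$.

### 4.2 Local yaw controller

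Let $\alpha_*(x)$ extend the steady yaw acceleration in this way. We look for a law of the form

$$
\alpha_0(x)=\alpha_*(x)-k_\sigma\,\sigma(x)+\hat k(x)\,y.\tag{6}
$$

**Lemma 3 (Local stability).** *There are a constant $k_\sigma$ and a smooth function $\hat k$ such that, for every $V\in\mathcal V$, $M_V$ is an exponentially stable periodic orbit under (6).*

The idea is as follows. The $\sigma$-term damps $\ddot y$ on average. The gain $\hat k$ oscillates along the path and supplies the missing feedback from $\dot y$.

Let $z$ consist of the components of $x-x^*(\theta,V)$ other than $\theta$. Let $z'=\mathsf A_0(\theta,V)z$ be the linearisation under (6), and let $Q_0>0$ be the periodic solution of $Q'=\mathsf A_0Q+Q\mathsf A_0^\top+I$. For all small $\rho$, uniformly in $V$, the sets

$$\mathcal N_V(\rho)\triangleq\{z^\top Q_0^{-1}z<\rho\}$$

are forward invariant under (6), and $z^\top Q_0^{-1}z$ decays exponentially in them.

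### 4.3 Guidance for a known current

The next law may use $V$. It serves only as a model for the final controller to imitate.

**Lemma 4 (Known current).** *For every compact $K\subset\mathcal T$ there are a smooth function $\beta(x,V)$ and a number $\rho_1>0$ with the following properties for all $V\in\mathcal V$. On $\mathcal N_V(\rho_1)$ we have $\beta(\cdot,V)=\alpha_0$. Under $\dot r=\beta$, every solution starting in $K$ stays in $\mathcal T$ and converges to $M_V$.*

## 5 Closed-Loop Analysis

The analysis has three steps.

1. We remove the dependence of $\beta$ on $V$ near $M$.
2. We remove it away from $M$.
3. We show that order zero is impossible when Condition 1 fails.

Fix $K$. Consider a law $\dot r=f(x,V)$ whose solutions from $K$ exist in $\mathcal T$ on $[0,t_1]$. We say that other laws *approximate* $f$ if their solutions converge to those of $f$, uniformly in $t\in[0,t_1]$, $x(0)\in K$ and $V\in\mathcal V$.

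Let $\eta_\delta:\mathcal T\to[0,1]$ be smooth, equal to $0$ within distance $\delta$ of $M$ and to $1$ beyond distance $2\delta$.

**Lemma 5 (Cut-off near $M$).** *For every $t_1$, the laws $\beta_\delta\triangleq\alpha_0+\eta_\delta(\beta-\alpha_0)$ approximate $\beta$ on $[0,t_1]$ as $\delta\to0$.*

The reason is that a vessel cannot linger on a steady motion that belongs to a different current.

**Lemma 6 (Imitation without memory).** *Let $O\subset\mathcal T$ be open, and let the smooth function $f(x,V)$ vanish for $x$ outside a subset of $O$ that is closed in $\mathcal T$. Suppose that the solutions of $\dot r=\alpha_0+f$ from $K$ exist in $\mathcal T$ on $[0,t_1]$. Then $\alpha_0+f$ is approximated on $[0,t_1]$ by laws $\alpha_0(x)+c(x)$ with $c\in C_c^\infty(O)$.*

The mechanism is a Doppler effect. A torque pattern that is fixed in space is felt by the vessel at a frequency proportional to $\mathbf k\cdot\dot p$, where $\mathbf k$ is its wave vector. The mean response therefore depends on the unmeasured velocity over ground.

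**Lemma 7 (Lower bound).** *If a controller of order zero rejects the current, then Condition 1 holds.*

**Theorem 1.** *Under Assumptions 1–4, $n_*=0$ if Condition 1 holds, and $n_*=1$ otherwise.*

*Moreover, let a compact set $K$ of initial states be given, with $|y|<y_{\rm tube}$ and $|\phi|<\pi$, together with a bounded set of initial surge speeds. Then there are a $C^\infty$ controller of order $n_*$ that rejects the current and a gain $k_u$ with the following property. For every $V\in\mathcal V$, all solutions of (1) with these initial data stay in the tube and converge exponentially to the steady motion $M_V$, with $v$, $\tau_u$ and $\tau_r$ bounded.*

*Proof.* The lower bound is Lemma 7. For the upper bound take $n$ as in Section 4.1, and $\alpha_0,\beta,\rho_1$ from Lemmas 3 and 4. Decrease $\rho_1$ if necessary, so that the invariance stated in Section 4.2 holds for $\rho\le\rho_1$.

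By continuous dependence, forward invariance and compactness of $K\times\mathcal V$, there is a time $t_1$ at which all $\beta$-solutions from $K$ lie in $\mathcal N_V(\rho_1/2)$. By Lemma 5 we can fix $\delta$ such that the $\beta_\delta$-solutions lie in $\mathcal N_V(\rho_1)$ at time $t_1$. In that set $\beta_\delta=\alpha_0$, so they converge to $M_V$ uniformly.

Choose $\rho_2\le\rho_1$ such that every $\mathcal N_V(\rho_2)$ lies within distance $\delta/2$ of $M$. Choose a time $t_2$ at which the $\beta_\delta$-solutions lie in $\mathcal N_V(\rho_2/4)$. Apply Lemma 6 on $[0,t_2]$ with $f=\beta_\delta-\alpha_0$ and $O=\{\operatorname{dist}(\cdot,M)>\delta/2\}$. It gives a smooth law $\alpha(x)$, independent of $V$, whose solutions lie in $\mathcal N_V(\rho_2/2)$ at time $t_2$. Since $\alpha=\alpha_0$ on $\mathcal N_V(\rho_2)$, the orbit $M_V$ is exponentially stable and attracts these solutions.

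It remains to allow $u_r(0)\ne u$. On compact subsets of $\mathcal T$ this perturbs the vector field by $O(e^{-k_ut})$, which has integral $O(1/k_u)$. For large $k_u$, Gronwall's inequality puts the solutions in $\mathcal N_V(3\rho_2/4)$ at time $t_2$. From then on, $\mathcal L=z^\top Q_0^{-1}z$ satisfies $\dot{\mathcal L}\le-\mathcal L/C+Ce^{-k_ut}$ with $C$ independent of $k_u$. For large $k_u$ the solutions therefore remain in $\mathcal N_V(\rho_2)$ and converge exponentially. They stay in a compact set, so the inputs are bounded. ∎

*Remark 3.* There is no conflict with the internal model principle [12], which concerns regulation that survives perturbations of the plant. Here the coefficients in (1) are known, as they are in [1].

## 6 Case Study

We now decide Condition 1 for three classes of paths.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $X\neq0$.*

*(a) If $P$ satisfies Assumption 3 and its curvature never vanishes, then $n_*=0$.*

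*(b) If $P$ satisfies Assumption 4, then $n_*=0$ for every sufficiently enlarged copy of $P$.*

*(c) For every $\kappa_0>0$ there is a nonempty $C^3$-open set of paths that satisfy Assumptions 3 and 4 and have $\kappa_{\max}<\kappa_0$ and $n_*=1$. For each of them there are two currents whose steady motions cannot both be produced by one continuous memoryless law.*

*Proof.* Part (a) is immediate from Theorem 1. For the other parts write (4) as $v'=-\Lambda v+G\kappa$, where

$$\Lambda=-\frac{YW_T}{AS},\qquad G=\frac{XS}{A}.$$

These are smooth functions of $(v,\gamma,V)$, and $\Lambda$ has a positive lower bound for $|v|\le\bar v$.

(b) Enlarge $P$ by the factor $1/\varepsilon$. The tangent angle becomes $\gamma(\varepsilon\theta)$ and the curvature $\varepsilon\kappa(\varepsilon\theta)$, so Assumption 3 holds for small $\varepsilon$. Put one of the finitely many inflection points at $\theta=0$. Variation of constants gives $|v^*|\le C\min\{\varepsilon,\varepsilon^2(1+|\theta|)\}$.

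The gradient $j=\nabla_Vv^*$ is the periodic solution of

$$j'=(-\Lambda+O(\varepsilon))\,j-v^*\nabla_V\Lambda+\varepsilon\kappa(\varepsilon\theta)\nabla_VG .$$

Hence $|j|\le C\varepsilon^2(1+|\theta|)$. Let the subscript $0$ denote values at $v=0$ and $\gamma=\gamma(0)$. Apply dominated convergence in the two variation of constants formulas, along any convergent sequence of currents. It shows that $\varepsilon^{-2}(v^*,j)\to(v_0,\nabla_Vv_0)$ for each $\theta$, uniformly in $V$, where

$$v_0=\kappa'(0)\,G_0\,\big(\theta/\Lambda_0-1/\Lambda_0^2\big).$$

At $v=0$ we have $W_T=(u^2-V_N^2)^{1/2}$ and $A=W_T(u+X)/u$, and these do not depend on $V_T$. Therefore

$$\varepsilon^{-2}m(0,V)\to-\frac{3\kappa'(0)\,X(u+X)\,S_0^2}{uY^2\,(u^2-V_N^2)^{1/2}}\neq0$$

uniformly on $\mathcal V$. Condition 1 holds for small $\varepsilon$.

(c) Fix $-V_{\max}\le c_1<c_2<c_3\le V_{\max}$, and put $\Lambda_i=|Y|u/((u+X)(u+c_i))$. Define

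$$I_i(f)=\frac{X(u+c_i)}{u+X}\int_{-1}^0e^{\Lambda_is}f''(s)\,ds .$$

The $\Lambda_i$ are distinct and nonzero, so these three functionals are linearly independent on $C_c^\infty(-1,0)$. Hence there is $f\in C_c^\infty(-1,1)$ with $f(s)=s^3$ near $0$ and $(I_1,I_2,I_3)(f)=(-1,1,-1)$.

Take a smooth convex closed curve that contains a segment of the horizontal axis centred at the origin, traversed from left to right. Enlarge it by $1/\varepsilon$, and replace $[-1,1]\times\{0\}$ by the graph of $\varepsilon f$. The new path has curvature $O(\varepsilon)$ and a simple inflection point at the origin, where we put $\theta=0$.

We have $v^*=O(\varepsilon)$ everywhere. Along the preceding straight piece, whose length is of order $1/\varepsilon$, it decays to $o(\varepsilon)$. Integrating (4) along the graph then gives

$$v^*(0,c_iT(0))=\varepsilon I_i(f)+o(\varepsilon).$$

For small $\varepsilon$ these three values alternate in sign. The simple inflection point and the three signs persist under $C^3$-small perturbations, and we keep the perturbed paths that satisfy Assumption 4.

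On each such path, $v^*(0,cT(0))$ vanishes for two different values of $c$. By Rolle's theorem Condition 1 fails, so $n_*=1$. For both currents the vessel passes the inflection point with $y=\phi=v=r=0$. Differentiating $a_N=\kappa S^2$ shows that it needs the yaw acceleration

$$\dot r=\frac{\kappa'(0)\,(u+c)^3}{u+X}$$

at that instant. This differs for the two currents, so no continuous function of the state produces both motions. ∎

Consider the data of the case study in [1]: $u=5$ m/s, $V_{\max}\approx1.56$ m/s and $|Y/X|\approx0.133$ m$^{-1}$. Assumption 2 holds if $|X|<4.7$ m/s. Assumption 3 then admits every circle of radius at least $10$ m, and the circle used in [1] has radius $400$ m. By Theorem 2(a), no observer is needed to follow it exactly. On the steady motion the current can be read from the instantaneous state:

$$V=\sqrt{a_N/\kappa}\;T-W .$$

## 7 Conclusion

Under Assumptions 1–4, the four observer states of [1] can be reduced to at most one, and Condition 1 decides whether that last state is needed. There are only two obstructions to a memoryless law. One is the absence of yaw–sway coupling. The other is an inflection point at which the steady sway fails to register a change in the along-path current.

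The result concerns controller order alone. The laws constructed here depend on the set of initial states and use large, rapidly varying torques. We make no claim about noise, actuator limits or model errors. Paths with straight pieces, time-varying surge speeds, and curvatures between Assumption 3 and the bound $|Y/X|$ are not covered.

## Appendix

The letter $C$ denotes positive constants, uniform in $V$. The inequalities in Assumptions 2 and 3 are strict, so they also hold on a disc slightly larger than $\mathcal V$.

### Proof of Lemma 1

Let $|v|\ge\bar v$. Then $U\ge u/\nu$, so $|v|/U\ge\sqrt{1-\nu^2}$ and $V_{\max}/U\le\nu^2$. The function $s\mapsto(s+V_T)^2/s$ increases for $s>|V_T|$, and $|V_T|<W_T\le U$. Hence

$$\frac{S^2}{W_T}\le\frac{(U+V_{\max})^2}{U}\le U(1+\nu^2)^2 .$$

By Assumption 3, $|Yv|W_T>|X\kappa|S^2$, and (4) gives $vv'<0$. So the interval $|v|<\bar v$ is forward invariant and contains every solution that is bounded on $\mathbb R$.

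On the path, $w=v-X\Phi(v,-V_N)$ is a coordinate, since $\partial_vw=A/W_T>0$. By (2),

$$w'=X\kappa+Yv/S.\tag{7}$$

We have $\partial_vS=v/W_T$. Also $SW_T=U^2+V\cdot W$, because $W+V=ST$. Thus the derivative of the right side of (7) with respect to $w$ is $-\lambda$, where

$$\lambda\triangleq-\frac{YW_T}{A}\,\partial_v\!\left(\frac vS\right)=\frac{|Y|\,(u^2+V\cdot W)}{AS^2}.\tag{8}$$

For $|v|<\bar v$ we have $V_{\max}U<u^2$, so $\lambda>0$. The period map is therefore a contraction of the compact interval corresponding to $|v|\le\bar v$. This gives existence, uniqueness and exponential stability. Smoothness follows from the implicit function theorem. ∎

### Proof of Lemma 2

*Embedding.* The state $x^*$ determines $\theta$ and $V_N=-W_N$. If $n=1$, it also determines $V_T=\xi-W_T$.

Let $n=0$. Where $\kappa\ne0$, (3) gives $V_T=\sqrt{a_N/\kappa}-W_T$. At an inflection point, Condition 1 says that $v^*$ has nonzero derivative along every chord of $\mathcal V$ parallel to $T$, so $v^*$ determines $V_T$.

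The same reasoning applied to tangent vectors shows that the differential is injective. By compactness $x^*$ is an embedding, and it remains one on a slightly larger disc.

*The function $\sigma$.* Use the Euclidean metric of the coordinates $x$. Let $\Pi$ be the nearest-point projection onto the slightly enlarged manifold. Put $\sigma=r-r\circ\Pi$ near $M$ and extend it smoothly. On $M$, $\partial_r\sigma$ is the squared length of the normal component of the unit vector $\partial_r$. It remains to show that $\partial_r$ is not tangent to $M$ along the whole of some $M_V$.

If $\partial_r$ is tangent at $x^*(\theta,V)$, it is the image of a nonzero variation $(\delta\theta,\delta V)$ that leaves $\theta,\phi,v$ unchanged. Then $\delta V$ is parallel to $T$, and $m(\theta,V)=0$. For $n=1$ the variation also leaves $\xi=W_T+V_T$ unchanged, which is impossible. For $n=0$ it suffices to prove that $X\neq0$ implies $m(\cdot,V)\not\equiv0$.

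Along $M_V$ put

$$\ell=\frac{Yv^*}{S},\qquad b=\frac{\lambda X+\ell V_N/S}{W_T},\qquad H=\nabla_Vw^*=\frac{A\nabla_Vv^*+XN}{W_T},$$

where $w^*$ is the steady value of $w$. At fixed $v$ we have $\nabla_VS=T-(V_N/W_T)N$ and $\partial_\theta S=\kappa V_NS/W_T$. Differentiate (7) in $V$, and differentiate $\ell$ in $\theta$ using (4) and (8). This gives

$$H'=-\lambda H-\frac{\ell}{S}\,T+bN,\qquad \ell'=-\lambda\ell-\kappa Sb .$$

Suppose $m(\cdot,V)\equiv0$. Then $H=hN$ for a periodic function $h$. Since $N'=-\kappa T$, the first equation splits into $\kappa Sh=\ell$ and $h'=-\lambda h+b$. Consequently

$$(h\ell)'=-2\lambda h\ell+b\,(\ell-\kappa Sh)=-2\lambda\,h\ell .$$

As $\lambda>0$, periodicity forces $h\ell\equiv0$. Then $\ell^2=\kappa Sh\ell\equiv0$, so $v^*\equiv0$, and (4) gives $X\kappa\equiv0$. This is impossible for a closed path with $X\ne0$. ∎

### Proof of Lemma 3

We use the following averaging fact twice. Let $\mathsf B_i(\theta,V)$ be uniformly bounded matrices and $\mathsf B(\theta,V)$ a continuous one, with $\int_0^\theta(\mathsf B_i-\mathsf B)\to0$ uniformly on $[0,L]\times\mathcal V$. Integration by parts and Gronwall's inequality show that the transition matrices converge uniformly. Hence, if all these matrices are $L$-periodic and the limit system is exponentially stable for every $V$, then so is the $i$-th system for large $i$ and every $V$.

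*Normal form.* Every law (6) has $M_V$ as a periodic orbit. Near it we use $\theta$ as the independent variable. Let $\zeta=v-v^*$ if $n=0$, and let $\zeta$ also include the deviation of $\xi$ from its steady value if $n=1$.

The derivative $y'=\dot y/\dot\theta$ does not depend on $r$. On $M_V$ we have $\partial_\phi y'=W_T/S$ and $\partial_ry''=A/S^2$, both positive. Thus $(y,y',y'',\zeta)$ are transverse coordinates.

Given a smooth periodic function $k(\theta,V)$, let $\hat k$ extend $S^3k/A$. The linearisation is

$$y'''=-d\,y''+d_1y'+(d_0+k)\,y+d_2\zeta,\qquad \zeta'=Z\zeta+b_0y+b_1y'+b_2y''.$$

The coefficients are smooth, periodic and independent of $k$, and

$$d=d|_{k_\sigma=0}+k_\sigma\,\partial_r\sigma/S .$$

By Lemma 2 and compactness, we can fix $k_\sigma$ so that $\int_0^L(d-1)\,d\theta>0$ for every $V$.

The system $\zeta'=Z\zeta$ is the linearised motion on the path. It is exponentially stable by Lemma 1. For $n=1$ it is triangular, and (5) contributes the diagonal entry $-2\kappa^2$, which has negative mean. Subtracting $b_2y'$ from $\zeta$, and then a suitable multiple of $y$, we may assume $b_1=b_2=0$. This leaves $d$ and $Z$ unchanged.

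*The oscillating gain.* Let $\omega,\Omega$ be positive multiples of $2\pi/L$. Put $c=\omega\sqrt{2/3}\,\cos\Omega\theta$ and

$$
\begin{aligned}
z_2&=y'-cy,\qquad z_3=y''-(c'+c^2)\,y+cz_2,\\
k&=c''+3cc'+c^3+d\,(c'+c^2)-d_1c-d_0-\omega^2 .
\end{aligned}
$$

Direct differentiation gives

$$
\begin{aligned}
y'&=z_2+cy,\qquad z_2'=z_3-2cz_2,\\
z_3'&=(c-d)\,z_3+(dc+d_1-3c^2)\,z_2-\omega^2y+d_2\zeta .
\end{aligned}
$$

No derivative of $c$ remains. For fixed $\omega$ and $\Omega\to\infty$, the averaged system is

$$y'=z_2,\quad z_2'=z_3,\quad z_3'=-dz_3+d_1z_2-\omega^2(y+z_2)+d_2\zeta,\quad \zeta'=Z\zeta+b_0y.\tag{9}$$

*Stability of (9).* With $s_1=y+z_2$ and $s_2=(z_2+z_3)/\omega$, system (9) becomes

$$y'=-y+s_1,\qquad s_1'=\omega s_2,\qquad s_2'=-\omega s_1-(d-1)s_2+\frac{(d-1+d_1)(s_1-y)+d_2\zeta}{\omega},$$

together with the $\zeta$-equation. Write $(s_1,s_2)$ as the rotation of a vector $\tilde s$ by the angle $-\omega\theta$. The coefficients are then bounded uniformly in $\omega$. As $\omega\to\infty$ the averaged system is

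$$\tilde s'=-\tfrac12(d-1)\,\tilde s,\qquad y'=-y,\qquad \zeta'=Z\zeta+b_0y,$$

which is exponentially stable for every $V$. Choose first $\omega$ large, and then $\Omega$ large. ∎

### Proof of Lemma 4

*A law $\beta_1$ that attracts $K$.* Choose $k_0>0$ such that $V_1\triangleq V_{\max}+k_0y_{\rm tube}$ satisfies $X^2+V_1^2<u^2$. For $|s|\le V_1$, the map $v\mapsto v-X\Phi(v,s)$ has derivative $1+X\cos\phi/W_T\ge1/C$, so it is a diffeomorphism of $\mathbb R$. Define $v_d$ and $\phi_d$ as smooth functions of $(\theta,y,w,V)$ by

$$\phi_d=\Phi(v_d,-V_N-k_0y),\qquad v_d-X\phi_d=w .$$

Then $|\phi_d|\le\pi/2+\arcsin(V_1/u)<\pi$.

Let $e=\phi-\phi_d$. By (2), $\dot e-r$ does not depend on $r$. So there is a smooth law $\dot r=\beta_1(x,V)$ under which $\ddot e=-2\mu\dot e-\mu^2e$, that is,

$$e(t)=\big((1+\mu t)\,e(0)+t\,\dot e(0)\big)e^{-\mu t}.\tag{10}$$

Choose $\bar y<y_{\rm tube}$ larger than $\max_K|y|$. Choose $\bar\phi<\pi$ larger than $\max_K|\phi|$ and $\sup|\phi_d|$. Consider a solution from $K$ for as long as $|y|<\bar y$ and $|\phi|<\bar\phi$. The following constants do not depend on $\mu\ge1$.

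By (2), $1+|w|\le C\exp(Ct)$, and by (10), $|e|\le C\exp(-\mu t/2)$. Since $v-v_d=Xe$, we have

$$|\dot y+k_0y|\le C(1+|w|)\,|e| .$$

For large $\mu$ this gives $|y(t)|\le(|y(0)|+C/\mu)\exp(-k_0t)$.

For $t\le\mu^{-1/2}$ we have $\phi_d(t)=\phi_d(0)+o(1)$ as $\mu\to\infty$. By (10), $\phi(t)$ is then within $o(1)$ of the segment from $\phi(0)$ to $\phi_d(0)$. For $t\ge\mu^{-1/2}$ we have $\phi-\phi_d=o(1)$. So for large $\mu$ neither $\bar y$ nor $\bar\phi$ is reached, and the solution exists for all time.

Next, (2) gives

$$\frac{d}{dt}|w|\le\Big(\frac{|X|\kappa_{\max}}{1-\kappa_{\max}|y|}-|Y|\Big)|w|+C .$$

Since $y\to0$ and $|X|\kappa_{\max}<|Y|$, the variable $w$ is bounded, and hence so are $v$ and $r$. The limit set of the vessel state is compact and invariant, and lies in $\{y=e=\dot e=0\}$. There the motion obeys (4), so by Lemma 1 the limit set is the steady motion. The linearisation is triangular in $((e,\dot e),y,w)$ with stable diagonal blocks, so the steady motion is exponentially stable.

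If $n=1$, then (5) gives

$$\frac{d}{dt}(\xi-S)=-\kappa^2\big(q(\xi)-q(S)\big)+\kappa\big(a_N-\kappa q(S)\big)-\kappa\dot\theta\dot y .$$

The last two terms vanish on the steady motion, so they decay exponentially. Since $\inf q'>0$ and $\int\kappa^2dt$ grows linearly, $\xi-S\to0$. Thus in both cases $M_V$ is exponentially stable under $\beta_1$ and attracts $K$.

*Joining $\beta_1$ to $\alpha_0$.* The two laws agree on $M_V$, so $\beta_1-\alpha_0=\mathsf Fz+O(|z|^2)$ for a row vector $\mathsf F(\theta,V)$. The linearisation under $\beta_1$ is $\mathsf A_1=\mathsf A_0+\mathsf b\mathsf F$, where $\mathsf b=\partial_r/S$. Let $Q_1>0$ be the periodic solution of $Q'=\mathsf A_1Q+Q\mathsf A_1^\top+I$. For $s\in[0,1]$ set

$$Q_s=(1-s)Q_0+sQ_1,\qquad \mathsf F_s=s\,\mathsf FQ_1Q_s^{-1},\qquad \mathsf A_s=\mathsf A_0+\mathsf b\mathsf F_s .$$

Then $\mathsf A_sQ_s=(1-s)\mathsf A_0Q_0+s\mathsf A_1Q_1$, so $Q_s'=\mathsf A_sQ_s+Q_s\mathsf A_s^\top+I$.

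For any $\rho,\varepsilon>0$ there is a smooth function $s:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\rho,\infty)$, and satisfies $t\,|ds/dt|\le\varepsilon$. With $s=s(|z|)$ define

$$\beta=\alpha_0+\mathsf F_sz+s\,(\beta_1-\alpha_0-\mathsf Fz).$$

This equals $\alpha_0$ near $z=0$ and equals $\beta_1$ for $|z|\ge\rho$. Near $M_V$ the function $\mathcal L=z^\top Q_{s(|z|)}^{-1}z$ satisfies

$$\mathcal L'\le-|Q_s^{-1}z|^2+C(\varepsilon+|z|)\,|z|^2,$$

with $C$ independent of $\rho$ and $\varepsilon$. Fix $\varepsilon$ and $\rho_0$ so small that $\mathcal L'\le-\mathcal L/C$ for $|z|\le\rho_0$. Since $\mathcal L$ is uniformly comparable with $|z|^2$, we can then choose $\rho$ so small that solutions starting in $|z|\le\rho$ never reach $|z|=\rho_0$.

A solution from $K$ follows $\beta_1$ until it reaches $|z|\le\rho$, and then converges to $M_V$. ∎

### Proof of Lemma 5

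Suppose the claim fails. Then there are $\delta_i\to0$, currents $V_i\to V$ and convergent initial states in $K$ for which the $\beta_{\delta_i}$-solution $x_i$ first reaches a fixed small distance $\varepsilon$ from the corresponding $\beta$-solution at a time $t_i\le t_1$.

Up to that time the $x_i$ stay in a compact subset of $\mathcal T$, on which the $\beta_\delta$ are uniformly bounded. Along a subsequence, $t_i\to t_\infty$ and the stopped curves $x_i$ converge uniformly to a Lipschitz curve $x$. On $[0,t_\infty]$ this curve satisfies all the closed-loop equations for the current $V$, except possibly the one for $\dot r$. In particular, $y$ is $C^2$ and (2) holds.

Let $E=\{t:x(t)\in M\}$. On $E$ we have $y=0$, so $\dot y=\ddot y=0$ at all but countably many points of $E$. At such a point write $x(t)=x^*(\theta,\tilde V)$.

From $\dot y=0$ we get $\tilde V_N=V_N$. Hence both $S=W_T+V_T$ and $\tilde S=W_T+\tilde V_T$ are positive. From $\ddot y=0$ and (3) we get $\kappa S^2=a_N=\kappa\tilde S^2$. There are finitely many inflection points, so the times with $\kappa(\theta(t))=0$ and $\dot\theta>0$ form a countable set. Therefore $\tilde V=V$ for almost every $t\in E$. At those times $\beta(x(t),V)=\alpha_0(x(t))$.

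For $t\notin E$ we have $\eta_{\delta_i}(x_i(t))=1$ for large $i$. It follows that $\beta_{\delta_i}(x_i(t),V_i)\to\beta(x(t),V)$ almost everywhere. By dominated convergence $x$ is the $\beta$-solution. This contradicts the distance $\varepsilon$ at time $t_\infty$. ∎

### Proof of Lemma 6

*Reduction to polynomials.* After multiplying $f$ by a cut-off equal to $1$ near the solutions under consideration, we may assume that its support in $x$ is a compact subset of $O$.

Fix $V_1$ with $V_{\max}<V_1<u$, and a smooth function $\chi$ that vanishes on $(-\infty,V_1]$ and is positive elsewhere. For a unit vector $\mathbf k$ define

$$\omega_{\mathbf k}=\mathbf k\cdot(W+V),\qquad \chi_{\mathbf k}=\chi(\mathbf k\cdot W),\qquad g_{\mathbf k}=\chi_{\mathbf k}^2/\omega_{\mathbf k}.$$

On the support of $\chi_{\mathbf k}$ we have $\omega_{\mathbf k}\ge V_1-V_{\max}>0$. So $g_{\mathbf k}$, extended by zero, is smooth in $(x,V)$. None of these functions depends on $r$.

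Since $|W|\ge u$, at each state there is an open arc of vectors $\mathbf k$ with $\chi_{\mathbf k}>0$. Hence the $g_{\mathbf k}$ and the smooth functions of $x$ separate the points of $\mathcal T\times\mathcal V$. By the Stone–Weierstrass theorem and a further cut-off, $f$ is a uniform limit of finite sums of terms

$$c(x)\,g_{\mathbf k_1}\cdots g_{\mathbf k_D},\qquad c\in C_c^\infty(O).$$

By Gronwall's inequality it suffices to treat such sums. Call $D$ the degree of the term. We show that one term of degree $D\ge1$ can be replaced by terms of lower degree, with an arbitrarily small change in the solutions. Repeating this finitely many times, always on a term of top degree, leaves only terms of degree zero. These do not depend on $V$, which proves the lemma.

*Lowering the degree.* Write the law as $F+c\,G\,g_{\mathbf k}$, where $G$ is the product of the other $D-1$ factors and $F$ collects the remaining terms. Take $\eta\in C_c^\infty(O)$ equal to $1$ on the support of $c$. Put

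$$f_1=\eta\chi_{\mathbf k},\qquad f_2=2f_1G\int_0^rc\,dr,\qquad \vartheta=\mathbf k\cdot p/h,$$

where the integral is taken with the other coordinates fixed. For small $h>0$ consider the law

$$\dot r=F+h^{-1/2}\,(f_1\cos\vartheta+f_2\sin\vartheta).\tag{11}$$

The new terms have degree at most $D-1$, and their coefficients lie in $C_c^\infty(O)$.

The estimates below hold while the solution stays in a fixed compact set. There $\dot r=O(h^{-1/2})$, the other components of $\dot x$ are bounded, and $\dot\vartheta=\omega_{\mathbf k}/h$. The function

$$\bar r=r-h^{1/2}\,\frac{f_1\sin\vartheta-f_2\cos\vartheta}{\omega_{\mathbf k}}$$

is smooth, and

$$
\begin{aligned}
\dot{\bar r}&=F-\frac{(\partial_rf_1\sin\vartheta-\partial_rf_2\cos\vartheta)(f_1\cos\vartheta+f_2\sin\vartheta)}{\omega_{\mathbf k}}+O(h^{1/2})\\
&=F+\frac{f_1\partial_rf_2-f_2\partial_rf_1}{2\omega_{\mathbf k}}+f_3\cos2\vartheta+f_4\sin2\vartheta+O(h^{1/2}).
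\end{aligned}
$$

Here $f_3,f_4$ are smooth, independent of $h$, and contain the factor $\chi_{\mathbf k}$. The second term in the last line equals $f_1^2Gc/\omega_{\mathbf k}=c\,G\,g_{\mathbf k}$.

The functions $f_3/\omega_{\mathbf k}$ and $f_4/\omega_{\mathbf k}$ are smooth, with time derivatives $O(h^{-1/2})$. One integration by parts therefore shows that the two oscillating terms have integral $O(h^{1/2})$. Consequently

$$r(t)=r(0)+\int_0^t\big(F+c\,G\,g_{\mathbf k}\big)\,dt+O(h^{1/2}).$$

The other equations are unchanged. By Gronwall's inequality the solutions of (11) stay within $O(h^{1/2})$ of the original ones, uniformly on $[0,t_1]\times K\times\mathcal V$. In particular, for small $h$ they do not leave a compact neighbourhood of those solutions. ∎

### Proof of Lemma 7

Let $\alpha(x)$ be a $C^1$ law that rejects the current. By Lemma 1, its periodic orbit for the current $V$ is $M_V$.

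*The coupling cannot vanish.* Suppose $X=0$. Then $v^*=0$ and $r=\kappa S^2/W_T$ on every steady motion. Fix $\theta$ and take $V=cT(\theta)$ with $|c|\le V_{\max}$. At this $\theta$ we have $\phi=0$, $W_T=u$, $S=u+c$ and $W_T'=S'=0$. Hence

$$\alpha\big(\theta,0,0,0,\kappa(u+c)^2/u\big)=\kappa'(u+c)^3/u .$$

Differentiating at $c=0$ gives

$$2\kappa\,\partial_r\alpha=3u\,\kappa'$$

along the steady motion for $V=0$. Thus $|\kappa'|\le C|\kappa|$. Since $\kappa\not\equiv0$, it follows that $\kappa$ has no zeros. Over one period,

$$\int\partial_r\alpha\,dt=\frac32\int_0^L\frac{\kappa'}{\kappa}\,d\theta=0 .$$

The set $v=0$ is invariant. On it, the divergence of the closed loop in the coordinates $(p,\psi,r)$ is $\partial_r\alpha$. By Liouville's formula the Floquet multipliers of the restricted system have product $1$. So the nontrivial multipliers cannot all lie in the open unit disc, which contradicts exponential stability.

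*The sensitivity cannot vanish.* Let $\theta_j$ be an inflection point, and differentiate $a_N=\kappa S^2$ along a steady motion. At $\theta_j$ we have $\dot\phi=r$. Therefore the $C^1$ function

$$\Gamma(x)=r\,\partial_\phi a_N+(Xr+Yv)\,\partial_va_N+A\,\alpha(x)$$

satisfies

$$\Gamma\big(x^*(\theta_j,V)\big)=\kappa'(\theta_j)\,S^3\qquad\text{for all }V\in\mathcal V.\tag{12}$$

The gradients in $V$ of the two sides agree in the interior of $\mathcal V$, and by continuity on its boundary.

By (3), at $\theta_j$ we have $\phi=\Phi(v^*,-V_N)$ and $r=-Yv^*\cos\phi/A$. So $x^*(\theta_j,V)$ depends on $V$ only through $v^*$ and $V_N$. Suppose $m(\theta_j,V)=0$. Then the derivative of $x^*(\theta_j,\cdot)$ in the direction $T(\theta_j)$ vanishes at $V$, while that of $S$ equals $1$. Differentiating (12) in this direction gives $0=3\kappa'(\theta_j)S^2$, contrary to Assumption 4. ∎
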